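# Which Modes Survive Random Feature Mean-Shift? A Sharp Density Threshold in High Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Random Feature mean-shift (RFMS) climbs an approximation of a Gaussian kernel density estimate built from $D$ random frequencies. Existing guarantees treat the approximation as a small perturbation, so they cannot say which modes the algorithm still finds at a given $D$. We answer this question exactly as the dimension $d$ grows. The data may have any local shape, subject to a non-degeneracy condition on the dataset as a whole. Let $\kappa$ be the average density of the data points and put $\sigma=\sqrt{\kappa d/2D}$. **A mode survives if its height is above $\sqrt e\,\sigma$ and is lost if its height is below, whatever its curvature.** Above the threshold, RFMS converges to a point displaced from the mode by an explicit distance, orthogonally to the data. Below it, RFMS with a moderate step size leaves every bounded region, even when started at the mode. Along the way the true density tends to $0$ while the reported density rises to exactly $2\sigma$. For $N$ generic point clusters, the transition occurs at $D=\frac e2Nd$.

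## 1 Introduction

Mean-shift clusters a dataset by moving each point uphill on a kernel density estimate (KDE) [8]. RFMS [1] replaces the KDE by a random Fourier feature surrogate [16], so that moving a point no longer requires a pass over the data. The analysis in [1] shows that a mode moves little once the errors in the gradient and Hessian are small compared with its curvature.

A user has a fixed number of features, however, and a dataset has modes of many heights. Which of them does RFMS find, and what becomes of points that start at the others? Perturbation arguments cannot decide this. For the borderline modes, the error in the gradient is as large as the gradient itself, and the iterates depend on that error. Our contributions are the following.

- **Limit dynamics**: In high dimension, RFMS follows a deterministic recursion. It performs exact mean-shift on the data together with positively weighted copies of its own past positions, plus a push orthogonal to the data (Theorem 1).
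- **Sharp threshold**: We determine the long-time behavior of this recursion on both sides of the height $\sqrt e\,\sigma$. The local maximum of the surrogate within one bandwidth disappears at the same height (Theorems 2 and 3).
- **Clustering**: A point of density above $2\sigma$ is never captured by a spurious mode (Theorem 4). For $N$ clusters we obtain the number of features with its exact constant (Corollary 5).

## 2 Related Works

**Mode-seeking with random features:** For $N$ separated clusters of equal weight, Theorems 4 and 5 of [1] need $D$ of order $N^2d^2$. The exact-gradient iteration was proposed earlier by Belhadji and Gribonval [2] as *sketched mean shift*, and they observed spurious maxima in experiments. Hoover et al. [13] use the same iteration as an associative memory. They bound its distance from the exact trajectory by a quantity that grows at least geometrically with the number of steps at a fixed step size. Zhang et al. [20] approximate the quality of one-step retrieval from a random feature memory. To our knowledge, no sharp threshold for the iteration was known.

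**Compressive clustering:** Gribonval et al. [12] prove that about $N^2d$ Fourier features suffice for a moment-matching decoder, and note that experiments point to $Nd$. For a convex program over measures, the dependence on $N$ is nearly linear, with polynomial factors in $d$ [15]. These decoders aim at exact recovery of the centers. Our threshold concerns mean-shift itself, whose output is displaced.

**Dynamics in random landscapes:** Equations with memory for a particle in a high-dimensional Gaussian potential come from physics [9], as does the transition between simple and glassy landscapes [11]. Finite-time limits for Gaussian landscapes are proved in [3; 10; 5], and we use the conditioning method of [6; 5]. Our surrogate is not Gaussian, and we reduce to that case by Lindeberg's method [7].

Long-time analysis is harder. Sellke [17] notes that the limiting spin glass equations had resisted it outside the quadratic and high-temperature cases. He finds the energy reached by Langevin dynamics by matching a lower bound with the algorithmic upper bound of [18; 14]. Our escape proof follows that plan, and Lemma 9 is a version of that upper bound. For the Gaussian kernel we can work directly with the equations, because they form a positive averaging scheme. This gives convergence all the way down to the threshold.

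## 3 Notation and Preliminaries

Rescale so that the bandwidth is $1$, and let $k(x,y)=e^{-\|x-y\|^2/2}$. For data $y_1,\dots,y_n\in\mathbb R^d$ and independent $\omega_1,\dots,\omega_D\sim\mathcal N(0,I_d)$, define
$$f(x)=\frac1n\sum_i k(x,y_i),\qquad \Phi(\omega)=\frac1n\sum_i e^{\mathrm i\omega\cdot y_i},\qquad g(x)=\frac1D\sum_j\operatorname{Re}\big[\Phi(\omega_j)e^{-\mathrm i\omega_j\cdot x}\big].$$
Up to a common normalization, $f$ is the KDE and $g$ is the surrogate of [1]. Put
$$\kappa=\frac1n\sum_i f(y_i)=\mathbb E|\Phi(\omega)|^2,\qquad \sigma=\sqrt{\frac{\kappa d}{2D}}.$$

**The iteration:** Fix $\eta\in(0,1]$, where $\eta=1$ is the classical mean-shift step. We study
$$z_{t+1}=z_t+\eta\,\frac{\nabla g(z_t)}{g(z_t)}+e_t,\tag{1}$$
where each $e_t$ is an arbitrary error with $\|e_t\|\to0$ in probability as $d\to\infty$. This covers the exact gradient. It also covers the zeroth-order estimator of [1] averaged over $B\gg d$ directions, with a small enough smoothing parameter. As that parameter vanishes, the relative mean square error of the average tends to $(d+1)/B$.

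**Assumptions:** The data and $D$ depend on $d\to\infty$. "Locally uniformly" means uniformly on each ball of fixed radius about the origin.

- **(A1)** $f/\sigma-\varphi\to0$ locally uniformly, where $\varphi(x)=\int k(x,c)\,\pi(dc)$. Here $\pi\ne0$ is a fixed finite positive measure with compact support in a fixed finite-dimensional coordinate subspace $V$.
- **(A2)** $\mathbb E|\Phi(\omega)|^4=o(\kappa^2D/d)$.
- **(A3)** Locally uniformly, $\frac1{\kappa n^2}\sum_{i,l}k(y_i-y_l,x)-k(0,x)\to0$ and $\frac1{\kappa n^2}\sum_{i,l}k(y_i+y_l,x)\to0$.

By (A1), $\varphi$ is the density near the origin in units of $\sigma$. It may have many overlapping modes. Condition (A2) limits the number of approximate relations $y_i+y_j\approx y_l+y_m$. Condition (A3) says that the dataset as a whole has no preferred direction at the scale of the bandwidth, and is not symmetric about the origin. Corollary 5 verifies all three in a standard model.

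Write $x=v+w$ with $v\in V$ and $w\perp V$, so that $\varphi(x)=\varphi(v)e^{-\|w\|^2/2}$. The exact mean-shift map on $V$ is $M(v)=v+\nabla\log\varphi(v)$. The starting point $z_0=v_0\in V$ is fixed. "With high probability" means with probability tending to $1$.

## 4 The High-Dimensional Limit of RFMS

We define points $x_t=v_t+w_t$ in $V\oplus\ell^2$, unit vectors $\xi_t\in\ell^2$, and numbers $R_{tu}\ge0$, with $R_{tu}=0$ for $u\ge t$. Start from $x_0=v_0$. Given $x_0,\dots,x_t$, choose $\xi_t$ so that $\langle\xi_t,\xi_u\rangle=k(x_t,x_u)$ for $u\le t$. This is possible because $k$ is positive definite. Set
$$w_t=\sum_{u<t}R_{tu}\xi_u,\qquad \mu_t=\varphi(x_t),\qquad K_{tu}=R_{tu}\,k(x_t,x_u),$$
$$F_t=\mu_t+\sum_{u<t}K_{tu}=\mu_t+\langle w_t,\xi_t\rangle,$$
and update by
$$x_{t+1}=(1-\eta)x_t+\frac{\eta}{F_t}\Big(\mu_tM(v_t)+\xi_t+\sum_{u<t}K_{tu}x_u\Big),\tag{2}$$
$$R_{t+1,j}=(1-\eta)R_{tj}+\frac{\eta}{F_t}\Big(\mathbf 1_{j=t}+\sum_{u<t}K_{tu}R_{uj}\Big).\tag{3}$$
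Equation (3) records the coefficient of $\xi_j$ in (2).

**Theorem 1** *Assume (A1)–(A3) and fix $T$. The inner products among $z_0,\dots,z_T$ and a basis of $V$ converge in probability to those among $x_0,\dots,x_T$ and that basis. Moreover, $f(z_t)/\sigma\to\mu_t$ and $g(z_t)/\sigma\to F_t$ in probability for $t\le T$. (Proof in Appendix C.)*

The excess $F_t-\mu_t$ is the density that the algorithm gains by adapting to the errors of its own surrogate.

## 5 Survival and Escape

Assume (A1)–(A3) throughout. Let $v^*$ be a non-degenerate local maximum of $\varphi$ on $V$, and let $a=\varphi(v^*)$ be its height. The Jacobian of $M$ is a covariance matrix, and at $v^*$ its eigenvalues are below $1$. So there are a closed ball $\mathcal B\subset V$ centered at $v^*$ and a number $\theta<1$ with
$$\|M(v)-v^*\|\le\theta\|v-v^*\|\qquad(v\in\mathcal B).$$
Fix any such ball. Integrating $\nabla\log\varphi$ along rays gives $\varphi(v)\le ae^{-(1-\theta)\|v-v^*\|^2/2}$ on $\mathcal B$. Let
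$$\mathcal U=\{v+w:\ v\in\mathcal B,\ w\perp V,\ \|w\|\le1\}\subset\mathbb R^d.$$
For $a>\sqrt e$, let $r(a)$ be the unique solution in $(0,1)$ of
$$re^{-r^2/2}=1/a.$$

**Modes above the threshold:** If $a>\sqrt e$, shrink $\mathcal B$ so that $\varphi>\sqrt e$ on it.

**Theorem 2** *Let $a>\sqrt e$, $r=r(a)$, $v_0\in\mathcal B$ and $\eta\in(0,1]$.*

1. *The sequence $x_t$ converges, with $v_t\to v^*$, $\|w_t\|\to r$ and $F_t\to r+1/r$.*
2. *Let $\hat z$ maximize $g$ over $\mathcal U$. With high probability $\hat z$ is interior to $\mathcal U$, and so is a mode of $g$. Also $\|\hat z-v^*\|\to r$ in probability, and for every $\varepsilon>0$,*
$$\lim_{t\to\infty}\limsup_{d\to\infty}\Pr\big(\|z_t-\hat z\|>\varepsilon\big)=0.$$

*(Proof in Appendix E.)*

The point $\hat z$ does not depend on $v_0$, so RFMS puts all these starting points in one cluster.

**Modes below the threshold:** At $a=\sqrt e$ the displacement reaches one bandwidth, and the surrogate height $r+1/r$ falls to $2$. Below that height the mode is lost.

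**Theorem 3** *Let $a<\sqrt e$ and $v_0\in\mathcal B$.*

1. *For every $\eta\in(0,1]$, we have $F_t<2$ for all $t$, and $x_t$ does not converge.*
2. *If $\eta<2\varphi(v_0)/(2+\varphi(v_0))$, then $\|w_t\|\to\infty$, $\mu_t\to0$ and $F_t\uparrow2$.*
3. *For each fixed $\varepsilon>0$, with high probability no point of $\mathcal U$ maximizes $g$ over its $\varepsilon$-neighborhood.*

*(Proof in Appendix F.)*

For a start at a mode just below the threshold, part 2 allows every $\eta\le0.9$. By Theorem 1, the iterates (1) then pass any prescribed distance within a number of steps that does not depend on $d$.

**Arbitrary starting points:** The next result does not require a start near a mode.

**Theorem 4** *Suppose the critical points of $\varphi$ on $V$ are isolated. Let $\varphi(v_0)>2$ and $\eta\in(0,1]$. Then $v_t$ converges to a critical point $v_\infty$ of $\varphi$, which lies in the same connected component of $\{v\in V:\varphi(v)>\sqrt e\}$ as $v_0$. Moreover, $\|w_t\|\to r(\varphi(v_\infty))$. (Proof in Appendix G.)*

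**Number of features:** Fix a finite set $\mathcal S\subset V$ with KDE $f_{\mathcal S}$ and average density $\kappa_{\mathcal S}$. Let the data consist of $\mathcal S$ and $N-1$ copies $c_b+U_b\mathcal S$. The centers $c_b\sim\mathcal N(0,I_d)$ and the uniformly random rotations $U_b$ are independent.

**Corollary 5** *Let $N\to\infty$, $\log N=o(d)$ and $D/(Nd)\to\alpha\in(0,\infty)$. Then (A1)–(A3) hold in probability, with $\varphi=\sqrt{2\alpha/\kappa_{\mathcal S}}\,f_{\mathcal S}$. A non-degenerate mode $v^*$ of $f_{\mathcal S}$ falls under Theorem 2 if $\alpha>\alpha^*$ and under Theorem 3 if $\alpha<\alpha^*$, where*
$$\alpha^*=\frac e2\cdot\frac{\kappa_{\mathcal S}}{f_{\mathcal S}(v^*)^2}.$$
*(Proof in Appendix H.)*

For point clusters $\alpha^*=e/2$. The $2D$ real numbers in the sketch must then outnumber the $Nd$ coordinates of the centers by a factor of $e$.

## 6 Conclusion

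In high dimension, the number of features acts as a density cutoff. RFMS keeps the modes higher than $\sqrt{e\kappa d/2D}$ and displaces each by an amount determined by its height alone. At a lower mode, the objective can increase at every step while the iterate moves away from the cluster. Monitoring the surrogate for ascent therefore does not reveal the failure.

## A Limitation & Future Work

We let $d\to\infty$ before $t\to\infty$, and we give no rates in $d$. Assumption (A2) forces $D/d\to\infty$, which excludes a bounded number of clusters at the critical scale. We do not treat the single-direction estimator of [1], quasi-Monte Carlo frequencies, or blurring. Below the threshold, for steps larger than those in Theorem 3(2), we prove non-convergence but not escape.

## B Replacing the Surrogate by a Gaussian Field

Constants $C,c>0$ never depend on $d$. Let $X=g/\sigma-\varphi$, and let $G$ be the centered Gaussian field on $\mathbb R^d$ with covariance $k(x,y)/d$. We use chaining, Gaussian concentration and the Sudakov–Fernique inequality [19]. The last says that, of two centered Gaussian processes, the one with smaller increment variances has the smaller expected supremum.

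Fix an integer $A$. A *test functional* has the form
$$L(Y)=\sum_{s\le A}\big(\alpha_sY(p_s)+u_s\cdot\nabla Y(p_s)\big),\qquad |\alpha_s|,\|u_s\|,\|p_s\|\le A.$$
Write $|L-L'|$ for the Euclidean distance between parameter lists.

**Lemma 6** *(a) For $Y\in\{X,G\}$, we have $\sup_L|L(Y)|=O_P(1)$, and for each $\varepsilon>0$,*
$$\lim_{\delta\to0}\limsup_{d\to\infty}\Pr\Big(\sup_{|L-L'|\le\delta}|L(Y)-L'(Y)|>\varepsilon\Big)=0.$$
*(b) Let $I,J$ be nonempty subsets of the ball of radius $A$ in $\mathbb R^{Ad}$. Let $L_{il}$ and $c_{il}\in[-A,A]$ be deterministic and $A$-Lipschitz in $(i,l)\in I\times J$. Put $\mathcal V(Y)=\inf_i\sup_l\,(L_{il}(Y)+c_{il})$. Then $\mathbb E\psi(\mathcal V(X))-\mathbb E\psi(\mathcal V(G))\to0$ for every bounded $\psi$ with three bounded derivatives.*

*Proof.* **Covariance.** A positive Gaussian mixture $p$ satisfies $|p(x+\mathrm iy)|\le e^{\|y\|^2/2}p(x)$. By Cauchy's estimates, a local bound on $p$ therefore bounds its directional derivatives of every order. Taylor's formula then extends the limits in (A1) and (A3) to directional derivatives. In particular, we may replace $X$ by $(g-f)/\sigma$.

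Put $\Lambda=D/d$ and $W=\Phi/\sqrt\kappa$. Then
$$L(X)=\frac{\sqrt2}{d\sqrt\Lambda}\sum_{j\le D}\big(h_L(\omega_j)-\mathbb Eh_L\big),\qquad h_L(\omega)=\operatorname{Re}\big[W(\omega)\,L(x\mapsto e^{-\mathrm i\omega\cdot x})\big].$$
For evaluation at $x$ and at $x'$,
$$2\,\mathbb E[h_xh_{x'}]=\operatorname{Re}\mathbb E\big[|W|^2e^{-\mathrm i\omega\cdot(x-x')}+W^2e^{-\mathrm i\omega\cdot(x+x')}\big]=k(x,x')+o(1)$$
by (A3). Also $\mathbb Eh_L=O(\Lambda^{-1/2})$ by (A1). Hence, uniformly in $L$ and $L'$, the covariance of $L(X),L'(X)$ differs from that of $L(G),L'(G)$ by $o(1/d)$.

Let $\mathbb Q$ be the law of $\omega$ reweighted by $|W|^2$. Expanding $|W|^2$ over pairs of data points gives $\mathbb E_{\mathbb Q}e^{u\cdot\omega}\le e^{\|u\|^2/2}$. Let $Z$ denote any expression $C(1+\sum|u\cdot\omega|)$ with a bounded number of deterministic unit vectors $u$. Such variables are uniformly sub-Gaussian under both laws. We have $|h_L|\le|W|Z$ and $|h_L-h_{L'}|\le|L-L'|\,|W|Z^2$.

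**Truncation.** By (A2), choose $\epsilon\to0$ with $\mathbb E|W|^4=o(\epsilon^6\Lambda)$. Then $\Lambda^{-1/2}\le\epsilon$ eventually. The set $H=\{|W|>\epsilon\sqrt\Lambda\}$ has $\mathbb Q(H)=o(\epsilon^4)$.

The contribution of $H$ to the centering term is at most $\epsilon^{-1}\mathbb E_{\mathbb Q}[\mathbf 1_HZ]=o(1)$. By Cauchy–Schwarz, its contribution to the sum is at most
$$C\Big(\frac1D\sum_{\omega_j\in H}|W(\omega_j)|^2\Big)^{1/2}\Big(\sup_{\|u\|=1}\frac1d\sum_{\omega_j\in H}\big(1+(u\cdot\omega_j)^2\big)\Big)^{1/2}.$$
The first bracket has mean $\mathbb Q(H)\to0$. For fixed $u$, the inequality $\mathbf 1_H\le\mathbf 1_H|W|^2/(\epsilon^2\Lambda)$ gives
$$\mathbb E\exp\Big(\frac18\sum_{\omega_j\in H}\big(1+(u\cdot\omega_j)^2\big)\Big)\le\exp\big(Cd\,\epsilon^{-2}\mathbb Q(H)^{1/2}\big)=e^{o(d)}.$$
A $1/4$-net of the sphere now shows that the second bracket is $O_P(1)$. So we may replace $h_L$ by $h_L\mathbf 1_{H^c}$. This changes the covariances by $o(1/d)$.

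**Part (a).** Let $|L-L'|\le\delta$ and $U=\sqrt2\,(h_L-h_{L'})\mathbf 1_{H^c}/(\delta\sqrt\Lambda)$. Then $|U|\le\epsilon Z^2$ and $U^2\le|W|^2Z^4/\Lambda$. Hence
$$\log\mathbb Ee^{U-\mathbb EU}\le\mathbb E[U^2e^{|U|}]\le C/\Lambda,$$
and so $\mathbb E\exp\big(d\,(L(X)-L'(X))/\delta\big)\le e^{Cd}$. The same bound holds for $G$. The parameters have $\delta$-nets of size $(C/\delta)^{Cd}$. Dyadic chaining bounds the expected modulus of continuity by $C\delta\log(C/\delta)$, and the expected supremum by $C$.

**Part (b).** By (a), we may replace $I$ and $J$ by nets of size $e^{Cd}$. At a further cost of $C/\beta$, replace the min-max of an array $z$ by
$$\mathcal V_\beta(z)=-\frac1{\beta d}\log\sum_i\Big(\sum_le^{\beta dz_{il}}\Big)^{-1}.$$
Fix $\beta$. Exchange the $D$ summands, one at a time, for independent copies of $G/\sqrt D$, and expand $\psi\circ\mathcal V_\beta$ to third order. The first-order terms cancel. The absolute second partial derivatives sum to at most $Cd$, so the second-order terms contribute $o(1)$ in total.

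For the remainder, note that $P(z)=\nabla\mathcal V_\beta(z)$ is a probability vector on $I\times J$. Differentiate the two log-sum-exp functions and apply Hölder's inequality. This bounds the third derivative in direction $y$ at $z+sy$, for $0\le s\le1$, by $Cd^2\sum P_{il}(z+sy)|y_{il}|^3$.

Put $b=\beta dsy$. Write $\langle\cdot\rangle$ for the average under $P(z)$, and $\langle\cdot\rangle_i$ for that average conditioned on $i$. Jensen's inequality gives
$$P_{il}(z+sy)=P_{il}(z)\frac{e^{b_{il}}\langle e^b\rangle_i^{-2}}{\big\langle\langle e^b\rangle_{i'}^{-1}\big\rangle}\le P_{il}(z)\,e^{b_{il}}\langle e^{-b}\rangle_i^2\langle e^b\rangle.$$
So the remainder is at most an average, with weights depending only on $z$, of terms
$$Cd^2|y_{\iota_1}|^3\exp\Big(\beta d\sum_{m\le4}|y_{\iota_m}|\Big),\qquad \iota_1,\dots,\iota_4\in I\times J.$$
The exchanged summand $y$ is independent of $z$. A truncated summand satisfies $d|y_\iota|\le\epsilon Z$ and $d^2y_\iota^2\le(1+|W|^2)Z^2/\Lambda$. Each term thus has mean at most $C\epsilon/D$, and the same is true for a Gaussian summand. The remainders total $O(\epsilon)\to0$. ■

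## C Proof of Theorem 1

*Proof.* The points $x_t$ are distinct. Indeed, if $x_0,\dots,x_t$ are distinct, then $\xi_0,\dots,\xi_t$ are linearly independent. Among $x_0,\dots,x_{t+1}$, only the last has a nonzero coefficient on $\xi_t$.

**The Gaussian field.** First let $z_t$ be the error-free iteration for $\varphi+G$. We prove by induction that the Gram matrices converge, with $z_t$ corresponding to $x_t$ and $\nabla G(z_t)$ corresponding to
$$\gamma_t=\xi_t+\sum_{u<t}K_{tu}(x_u-x_t).$$
At the same time we prove that $G(z_t)\to\sum_uK_{tu}$.

Condition on $G(z_u)$ and $\nabla G(z_u)$ for $u<t$. Each query point is determined by earlier observations, so the conditional law is the one for deterministic query points (see [5]). The points $z_0,\dots,z_t$ lie in the span $E$ of $V$ and the observed gradients. This space has bounded dimension. By induction, the Gram–Schmidt coordinates of the points and gradients in $E$ converge.

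The conditional mean is the unique function of the form $\sum_{u<t}k(x,z_u)\cdot(\text{affine function of }x)$ that matches the observations. It depends continuously on them, because the limiting points are distinct.

To identify its limit, let $\Xi(x)$ be the vector in the span of $\xi_0,\dots,\xi_{t-1}$ with $\langle\Xi(x),\xi_u\rangle=k(x,x_u)$ for $u<t$. The function $\langle x,\Xi(x)\rangle$ has the required form. For $s\le t$ we have $\langle x_s,\Xi(x)\rangle=\sum_uR_{su}k(x,x_u)$. The value and gradient of $\langle x,\Xi(x)\rangle$ at $x_s$ are therefore
$$\sum_uK_{su}\qquad\text{and}\qquad\Xi(x_s)+\sum_uK_{su}(x_u-x_s).$$
For $s<t$ we have $\Xi(x_s)=\xi_s$, so these match the limiting observations. Hence $\langle x,\Xi(x)\rangle$ is the limiting conditional mean. For $s=t$, the vector $\Xi(x_t)$ is the projection of $\xi_t$ onto the span of the earlier $\xi_u$.

The conditional fluctuations of $G(z_t)$ and of the $E$-component of $\nabla G(z_t)$ have variance $O(1/d)$. The derivatives of $G$ in orthonormal directions of $E^\perp$, restricted to $E$, are independent fields with covariance $k/d$, and they are independent of $G|_E$. So the $E^\perp$-component of $\nabla G(z_t)$ has independent centered Gaussian coordinates of variance $(1-\|\Xi(x_t)\|^2+o_P(1))/d$. Its squared norm tends to $1-\|\Xi(x_t)\|^2$, and it supplies the remaining part of $\xi_t$.

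Finally, $\nabla\varphi(x_t)=\mu_t(M(v_t)-x_t)$ and $F_t\ge\mu_t>0$. Equation (2) is the same as
$$x_{t+1}-x_t=\frac\eta{F_t}\Big(\mu_t(M(v_t)-x_t)+\xi_t+\sum_uK_{tu}(x_u-x_t)\Big).\tag{4}$$
Thus $z_{t+1}$ corresponds to $x_{t+1}$, which completes the induction.

**The surrogate.** For points $p_0=v_0,p_1,\dots,p_T$ and numbers $b_0,\dots,b_T$, define the defect
$$\sum_{t\le T}\big|b_t-(\varphi+Y)(p_t)\big|+\sum_{t<T}\big\|b_t(p_{t+1}-p_t)-\eta\nabla(\varphi+Y)(p_t)\big\|.$$
Fix a large radius and $\varepsilon>0$. Let $I$ consist of the tuples within that radius for which some inner product, or some $b_t$, differs from its claimed limit by at least $\varepsilon$. Writing each norm as a supremum puts the infimum of the defect over $I$ in the form $\mathcal V(Y)$.

For $Y=G$, a tuple with small enough defect is close to the exact trajectory. This follows by induction on $t$ from Lemma 6(a) and $F_t>0$. So for each $\varepsilon'>0$ there is $c>0$ with $\liminf_d\Pr(\mathcal V(G)>c)\ge1-\varepsilon'$. By Lemma 6(b), the same holds for $X$ with $c/2$.

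The iterates (1), with $b_t=g(z_t)/\sigma$, are $O_P(1)$ by Lemma 6(a) and the theorem for $T-1$. Their defect is $o_P(1)$. Since the radius and $\varepsilon'$ were arbitrary, they converge as claimed. The limit of $f(z_t)/\sigma$ follows from (A1). ■

## D Four Properties of the Recursion

**Lemma 7 (averaging)** *Put $p_{tu}=R_{tu}\mu_u$ and $p_t^\circ=1-\sum_up_{tu}$. These weights are nonnegative, and*
$$x_t=p_t^\circ v_0+\sum_{u<t}p_{tu}\big(M(v_u)+\xi_u/\mu_u\big),\qquad p^\circ_{t+1}=(1-\eta)p_t^\circ+\frac\eta{F_t}\sum_uK_{tu}p_u^\circ.$$
*If $v_0\in\mathcal B$, then $v_t\in\mathcal B$ for all $t$.*

*Proof.* By (2), $x_{t+1}$ is a convex combination of $x_0,\dots,x_t$ and $M(v_t)+\xi_t/\mu_t$. The formulas follow by induction. The last claim holds because $\mathcal B$ is convex and $M(\mathcal B)\subset\mathcal B$. ■

**Lemma 8 (ascent)** *With $\delta=x_{t+1}-x_t$, we have $F_{t+1}-F_t\ge\big(F_t(\frac1\eta-\frac12)-1\big)\|\delta\|^2$.*

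*Proof.* Let $\tilde\varphi(x)=\varphi(x)+\sum_uR_{tu}k(x,x_u)$. Then $F_t=\tilde\varphi(x_t)$ and $F_{t+1}=\tilde\varphi(x_{t+1})+\langle\delta,\xi_{t+1}\rangle$. Equation (4) reads $F_t\delta/\eta=\nabla\tilde\varphi(x_t)+\xi_t$. Apply $e^s\ge1+s$ to each Gaussian in $\tilde\varphi$, as in the classical ascent argument [8]. This gives
$$\tilde\varphi(x_{t+1})\ge F_t+\langle\delta,\nabla\tilde\varphi(x_t)\rangle-F_t\|\delta\|^2/2.$$
Also $\|\xi_{t+1}-\xi_t\|^2=2-2e^{-\|\delta\|^2/2}\le\|\delta\|^2$, so $\langle\delta,\xi_{t+1}\rangle\ge\langle\delta,\xi_t\rangle-\|\delta\|^2$. Add the two inequalities. ■

**Lemma 9 (ceiling)** *$F_t\le2+(\varphi(v_t)-\sqrt e)\,e^{-\|w_t\|^2/2}$.*

*Proof.* With $Q=\|w_t\|^2$, the claim is $\langle w_t,\xi_t\rangle\le2-e^{(1-Q)/2}$. For $Q\le1$ it follows from $\langle w_t,\xi_t\rangle\le\sqrt Q$, because $s+e^{(1-s^2)/2}$ is increasing and equals $2$ at $s=1$.

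Let $Q>1$. Let $P_j$ project onto the span of $V$ and $\xi_0,\dots,\xi_{j-1}$. Put $q_j=\|P_jw_t\|^2$ and $s_j=\|P_j\xi_t\|^2$, so that $q_0=s_0=0$ and $q_t=Q$. For $u\le j<t$ we have $P_jx_u=x_u$, and hence
$$\langle\xi_t,\xi_u\rangle=e^{(q_j-Q)/2}\,k(P_jx_t,x_u).$$
By positive definiteness, some unit vector has inner products $k(P_jx_t,x_u)$ with these $\xi_u$. Therefore $s_{j+1}\le e^{q_j-Q}$.

On each nonempty interval $[q_j,q_{j+1})$ set $\psi=(s_{j+1}-s_j)/(q_{j+1}-q_j)$. Then $\Psi(q)=\int_0^q\psi\le e^{q-Q}$. With $\lambda(q)=e^{(\max(q,1)-Q)/2}$,
$$\langle w_t,\xi_t\rangle\le\sum_{j<t}\sqrt{(q_{j+1}-q_j)(s_{j+1}-s_j)}=\int_0^Q\sqrt\psi\le\frac12\int_0^Q\Big(\lambda+\frac\psi\lambda\Big).$$
Here $\int_0^Q\lambda=2-\lambda(1)$. Integrating by parts, and using $\Psi\le\lambda^2$ on $[1,Q]$,
$$\int_0^Q\frac\psi\lambda=\Psi(Q)+\int_1^Q\frac{\Psi}{2\lambda}\le1+\int_1^Q\frac\lambda2=2-\lambda(1).$$
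Since $\lambda(1)=e^{(1-Q)/2}$, the claim follows. ■

**Lemma 10 (floor)** *If $\|x_{t+1}-x_t\|\to0$ and $F_t\to F\in(0,\infty)$, then $F\ge2$.*

*Proof.* For each fixed $l$ we have $k(x_t,x_{t-l})\to1$. By (3) and induction on $l$, the numbers $R_{t,t-l}$ converge to limits $\rho_l$ with
$$\rho_1=\frac\eta F,\qquad\rho_{l+1}=(1-\eta)\rho_l+\frac\eta F\sum_{i=1}^{l-1}\rho_i\rho_{l-i}.$$
Since $\sum_uK_{tu}\le F_t$, Fatou's lemma shows that $\rho=\sum_l\rho_l$ is finite. Summing the recursion gives $\rho=(1-\eta)\rho+\eta(1+\rho^2)/F$. Hence $F=\rho+1/\rho\ge2$. ■

## E Proof of Theorem 2

*Proof of part 1.* **Confinement.** Let $\bar r=r(\min_{\mathcal B}\varphi)<1$ and $m_t=\sum_uR_{tu}$. Lemma 7 gives $\|w_t\|\le m_t\le\max_{u<t}1/\mu_u$. Also $\|w_u\|\le\bar r$ implies $\mu_u\ge1/\bar r$. By induction, $\|w_t\|\le m_t\le\bar r$ and $\mu_t\ge1/\bar r$ for all $t$. Consequently
$$\frac{\sum_uK_{tu}+\bar r}{F_t}\le\tau:=\frac{2\bar r^2}{1+\bar r^2}<1.$$

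**Loss of memory.** Put $\ell_t=\sum_u(t-u)R_{tu}$. By (3),
$$\ell_{t+1}=m_{t+1}+(1-\eta)\ell_t+\frac\eta{F_t}\sum_uK_{tu}\big(\ell_u+(t-u)m_u\big)\le1+(1-\eta+\eta\tau)\max_{u\le t}\ell_u.$$
So $\ell_t$ is bounded, and $K_{tu}$ and $p_{tu}$ tend to $0$ for each fixed $u$. Taking upper limits in the recursion for $p_t^\circ$ gives $\limsup p_t^\circ\le(1-\eta+\eta\tau)\limsup p_t^\circ$. Hence $p_t^\circ\to0$. The weights in Lemma 7 therefore concentrate on arbitrarily late times.

**Convergence.** It follows that $\limsup\|v_t-v^*\|\le\theta\limsup\|v_t-v^*\|$, so $v_t\to v^*$. Next,
$$\langle w_t,w_{t'}\rangle=\sum_{u,u'}p_{tu}\,p_{t'u'}\,\frac{k(v_u,v_{u'})}{\varphi(v_u)\varphi(v_{u'})}\,e^{\langle w_u,w_{u'}\rangle}.$$
Let $q_-\le q_+<1$ be the lower and upper limits of $\langle w_t,w_{t'}\rangle$ as $t,t'\to\infty$. The identity gives $q_-\ge a^{-2}e^{q_-}$ and $q_+\le a^{-2}e^{q_+}$. The function $qe^{-q}$ is strictly increasing on $(-\infty,1]$ and equals $a^{-2}$ at $r^2$. So $q_-=q_+=r^2$.

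Thus $w_t$ is Cauchy, $\|w_t\|\to r$ and $\mu_t\to1/r$. Finally,
$$F_t=\mu_t+\sum_up_{tu}\,k(x_t,x_u)/\mu_u\to1/r+r.$$

*Proof of part 2.* We need two uniform bounds. The first holds for any $a$:
$$\sup_{v+w\in\mathcal U}\big(Y(v+w)-\|w\|\big)\le o_P(1),\qquad Y\in\{G,X\}.\tag{5}$$
To prove it, fix $v$ and $\|w\|$. The increment variances of $G(v+w)$ are at most those of $\zeta\cdot w$, where $\zeta\sim\mathcal N(0,I/d)$. Sudakov–Fernique and concentration give the bound on this sphere. A finite net of values of $(v,\|w\|)$ and Lemma 6(a) give (5) for $G$. Lemma 6(b) transfers it to $X$.

The second bound says that for each $\varepsilon>0$ there is $c>0$ such that, with high probability,
$$X(v^*+w_1)+X(v^*+w_2)\le2r-c\tag{6}$$
for all $w_1,w_2\perp V$ of norm $r$ with $\|w_1-w_2\|\ge\varepsilon$.

Consider $G(v^*+w_1)+G(v^*+w_2)$ on pairs with a fixed Gram matrix $(Q_{il})$, where $Q_{12}=q<r^2$. For two such pairs put $q_{il}=\langle w_i,w_l'\rangle$. By convexity, the increment variance satisfies
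$$\frac2d\sum_{i,l}\big(e^{Q_{il}-r^2}-e^{q_{il}-r^2}\big)\le\frac2d\sum_{i,l}e^{Q_{il}-r^2}(Q_{il}-q_{il}).$$
The right side is the increment variance of $\zeta_1\cdot w_1+\zeta_2\cdot w_2$, where $\zeta_1,\zeta_2\sim\mathcal N(0,I/d)$ have correlation $\chi=e^{q-r^2}$. Write this process in terms of $\zeta_1\pm\zeta_2$ and $w_1\pm w_2$. Its expected supremum is then at most
$$\sqrt{(r^2+q)(1+\chi)}+\sqrt{(r^2-q)(1-\chi)}.$$
By Cauchy–Schwarz this is at most $2r$. Equality would need $q=\chi r^2$, that is $qe^{-q}=r^2e^{-r^2}$, which fails for $q<r^2<1$. Sudakov–Fernique, concentration, a finite net in $q$, and Lemma 6 now give (6).

By (5), on $\mathcal U$ we have
$$g/\sigma\le\varphi(v)e^{-\|w\|^2/2}+\|w\|+o_P(1).$$
On $\mathcal B\times[0,1]$, the main term is maximized only at $(v,\|w\|)=(v^*,r)$, where it equals $r+1/r$.

Let $d\to\infty$ and then $t\to\infty$. By part 1 and Theorem 1, $z_t$ lies in $\mathcal U$ and attains this value asymptotically, so $\hat z$ does too. At both points, the $V$-component tends to $v^*$, the norm of the orthogonal component tends to $r$, and $X$ tends to $r$. In particular $\hat z$ is interior. By (6) and Lemma 6(a), $\|z_t-\hat z\|\to0$ in probability. ■

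## F Proof of Theorem 3

*Proof.* Lemma 7 gives $\varphi(v_t)\le a$. So by Lemma 9,
$$F_t\le2-(\sqrt e-a)\,e^{-\|w_t\|^2/2}.\tag{7}$$

**Part 1.** The bound $F_t<2$ is immediate. If $x_t$ converged, then $\xi_t$ and $F_t$ would converge too. The limit of $F_t$ would be positive, and below $2$ by (7). This contradicts Lemma 10.

**Part 2.** The condition on $\eta$ says that $F_0(1/\eta-1/2)>1$. By Lemma 8 and induction, $F_{t+1}-F_t\ge c\|x_{t+1}-x_t\|^2$ for all $t$. Since $F_t<2$, the values converge and the steps tend to $0$. Lemma 10 forces $F_t\uparrow2$. Then (7) forces $\|w_t\|\to\infty$, and so $\mu_t\to0$.

**Part 3.** It suffices to treat small $\varepsilon$. The function $ae^{-s^2/2}+s$ is increasing. Define $c>0$ by $1+a/\sqrt e=2-4c$. By (5), $\varphi+G\le2-3c$ on $\mathcal U$ with high probability.

For fixed $x$, differentiating the covariance shows that $\Gamma(x)=\nabla^2G(x)+G(x)I$ is a GOE matrix with off-diagonal variance $1/d$. On the orthogonal complement of $V+\mathbb Rx$, the Hessian of $\varphi+G$ equals $\Gamma(x)-(\varphi+G)(x)I$. The top eigenvalue of $\Gamma(x)$ on this subspace is below $2-c$ with probability at most $e^{-c'd^2}$ [4].

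As in [18; 17], take a union bound over a fine net of $\mathcal U$ of size $e^{Cd}$. By chaining and concentration, the third directional derivatives of $\varphi+G$ are bounded by a constant within distance $1$ of $\mathcal U$, with high probability. So every $x\in\mathcal U$ has a unit direction with second derivative at least $c$. Apply Taylor's formula in that direction and its opposite. For small $\varepsilon$, this gives
$$\inf_{x\in\mathcal U}\ \sup_{\|u\|\le1}\big[(\varphi+G)(x+\varepsilon u)-(\varphi+G)(x)\big]\ge c\varepsilon^2/4$$
with high probability. By Lemma 6(b), the same quantity for $g/\sigma$ is positive with high probability. ■

## G Proof of Theorem 4

*Proof.* Since $F_0>2$, Lemma 8 gives $F_{t+1}-F_t\ge(F_0/2-1)\|x_{t+1}-x_t\|^2$ for all $t$. Put $\lambda=1-\eta+2\eta/F_0<1$ and $b_t=\sum_u\lambda^{u-t}R_{tu}$. If $b_u\le1$ for $u\le t$, then (3) gives
$$\lambda b_{t+1}=(1-\eta)b_t+\frac\eta{F_t}\Big(1+\sum_uK_{tu}\lambda^{u-t}b_u\Big)\le\lambda.$$
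So $b_t\le1$ for all $t$. Hence $R_{tu}\le\lambda^{t-u}$ and $\sum_uK_{tu}\le1$. It follows that $F_t$ is bounded, the steps tend to $0$, and $\mu_t\ge F_0-1>1$.

By dominated convergence, the last sum in (4) tends to $0$. The two components of (4) then give
$$M(v_t)-v_t\to0,\qquad\xi_t-\mu_tw_t\to0.$$
By Lemma 7, $v_t$ stays in the convex hull of $v_0$ and the support of $\pi$. Its limit set is connected and consists of critical points, so it is a single point $v_\infty$.

Next, $F_t=\mu_t+1/\mu_t+o(1)$ converges, so $\mu_t\to1/r$ for some $r<1$. Therefore $\|w_t\|\to r$ and $\varphi(v_\infty)=e^{r^2/2}/r>\sqrt e$.

Each point of the segment from $x_t$ to $x_{t+1}$ is reached by taking a smaller step at time $t$. Lemmas 8 and 9 do not require a constant step size, so they apply to that point. The first shows that its value exceeds $2$. The second then shows that $\varphi>\sqrt e$ at its $V$-component. The whole polygonal path from $v_0$ to $v_\infty$ thus lies in $\{\varphi>\sqrt e\}$. ■

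## H Proof of Corollary 5

*Proof.* Put $c_1=0$ and $U_1=I$. Unless $\{i,j\}=\{l,m\}$ as multisets, the vector $c_i+c_j-c_l-c_m$ is centered Gaussian with variance at least $1$ per coordinate. A union bound over $N^4$ choices shows that, with high probability, all such vectors have norm at least $\sqrt d/2$. The kernel terms involving them are $O(e^{-cd})$ locally uniformly, which is smaller than any power of $1/N$.

Dropping these terms gives $\kappa\sim\kappa_{\mathcal S}/N$ and $\sigma\sim N^{-1}\sqrt{\kappa_{\mathcal S}/2\alpha}$. It also gives $Nf-f_{\mathcal S}\to0$ locally uniformly. This proves (A1). Likewise,
$$\mathbb E|\Phi|^4=n^{-4}\sum_{i,j,l,m}k(y_i+y_j,\,y_l+y_m)=O(N^{-2})=O(\kappa^2),$$
which proves (A2). In the second sum of (A3), only pairs from the first cluster remain, and they contribute $O(1/N)$.

The first sum of (A3) equals $k(0,x)\,\mathbb Ee^{x\cdot\Delta}+o(1)$. Here $\Delta$ is a difference of two points of the same cluster, drawn with probability proportional to their kernel value. It is bounded and symmetric, so $\mathbb Ee^{x\cdot\Delta}=1+O(\|\mathbb E\Delta\Delta^\top\|_{op})$ locally uniformly. Finally, $\mathbb E\Delta\Delta^\top=\frac1N\sum_bU_b\Sigma U_b^\top$ for a fixed matrix $\Sigma$ supported on $V$. Its expected squared Frobenius norm over the rotations is $O(1/N+1/d)\to0$. ■
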